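# A Loss-Balancing Approach to Repeatable Bandits with Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A repeatable bandit problem (RBP) is a sequential decision problem in which a player may either draw a fresh reward from one of $K$ machines or reproduce an earlier reward. Xu, Deng, and Salado introduced it as a model of verification planning. However, their analysis concerns only the choice of machine and leaves open when to repeat. Here we ask how closely a player who does not know the reward distributions can match the optimal player who does. We answer exactly, for every $K$ and without tail assumptions. If the largest attainable reward and the horizon are known, the optimal ratio between the two regrets is the root $c_K>K$ of $(c-1)(c-K)e^c=K$. If the horizon is unknown, it is $K+1$. If the largest attainable reward is unknown, no finite regret ratio exists, and the best guaranteed fraction of the optimal reward is $1/(2K)$ with a known horizon and $1/(4K)$ without one. For classical price search with an unknown distribution, our analysis improves the ratio $e/(e-1)\approx1.582$ to the optimal value $c_1\approx1.478$.

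## 1 Introduction

A decision is repeatable if its value, once observed, can be obtained again at will. Verification strategies are an example, because a given strategy has the same expected value whenever it is implemented. On this basis, Xu, Deng, and Salado [1] defined the RBP, whose objective is the total reward over a sequence of plays. They proposed an upper confidence bound rule (UCBRB) and proved a logarithmic regret bound under a linear tail condition.

The regret in [1] credits each pull of a machine with the supremum of that machine's rewards. It therefore vanishes for every policy when all machines have the same supremum, however the player divides the plays between searching and repeating. In this paper we count the rewards actually received and ask what ignorance of the distributions costs. There are three contributions.

First, we give two deterministic rules that balance accumulated losses and need no tail constant. Their regrets are within factors $c_K$ and $K+1$ of the regret of the optimal informed policy, for known and unknown horizons respectively. The first rule also yields the optimal ratio for price search with recall.

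Second, we show that no policy, randomized or not, improves either factor. This holds for fixed instances as the horizon grows, even under the tail condition of [1] with a known constant.

Third, we treat a player who does not know the largest attainable reward. No finite regret ratio is then possible, and we determine the optimal reward ratios instead.

Section 2 discusses earlier work, and Section 3 defines the models. Section 4 presents the rules and theorems. Section 5 explains the constant $c_K$ with an example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Literature Review

### 2.1 Bandits with Repeatable Rewards

An RBP with one machine and a known distribution is Feynman's restaurant problem, whose optimal threshold policy is described by Christian et al. [2]. With an unknown distribution, it is the infinitely many-armed bandit with deterministic rewards of David and Shimkin. They bounded the regret from below in terms of the upper tail, and matched that bound first up to a logarithmic factor [3] and then in order [4]. As far as we know, the optimal constant has not been determined, even for $K=1$.

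In the max $K$-armed bandit [5], only the best reward counts. Nishihara et al. [6] showed that every policy can need $K$ times as many pulls as an oracle. Our regret lower bound borrows their device of hiding rare good rewards in one machine at infinitely many scales. Their model has no decision about when to repeat, which is the source of the excess over $K$ in our constants.

### 2.2 Search without a Known Distribution

Weitzman [7] solved costly search with recall for known distributions. Chawla et al. [8, Lemma 3.1] extended randomized ski rental [9] to decreasing purchase prices; see also [10]. This gives the ratio $e/(e-1)$ for search from one unknown source, even against a clairvoyant. It is also the best earlier bound we know against a searcher who knows only the distribution.

Hartline et al. [11] used the latter benchmark for a different ski rental model and computed near-optimal policies numerically. Schlag and Zapechelnyuk [12] obtained ratio guarantees for a single discounted prize. Break-even stopping is a standard idea in online algorithms, as is balancing cost among several options [13].

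Correa et al. [14] showed that an unknown distribution can make observed values no more useful than their ranks. Our reward lower bound follows this principle, using uniform distributions of unknown scale as in Samuels [15].

## 3 Repeatable Bandit Framework

### 3.1 Repeatable Bandit Problems

An instance is a tuple $F=(F_1,\dots,F_K)$ of distributions on $[0,1]$. Machine $k$ has rewards $X_{k,1},X_{k,2},\dots$ with distribution $F_k$, and all rewards are independent. Let $u_*$ be the largest point in the union of the supports. Each play is one of two actions:

- a *fresh pull* of a machine, which yields its next unread reward;
- a *repeat*, available after the first play, which yields the largest reward obtained so far.

Repeating a smaller reward earns less and reveals nothing, so we omit that option. Policies may randomize and may depend on the number $n$ of plays. A policy that does not depend on $n$ is called *anytime*.

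Let $G_n(\pi,F)$ be the expected total reward of policy $\pi$ in $n$ plays. Its regret is
$$R_n(\pi,F)=nu_*-G_n(\pi,F).$$
Let $G_n^*(F)$ and $R_n^*(F)$ be the optimal values over all policies, including those designed for $F$ and $n$.

The *loss* of a play is $u_*$ minus its reward. We write $Y_{k,s}=u_*-X_{k,s}$, and $X_k,Y_k$ for generic copies. Set $m_k=\mathbb EY_k$ and $m=\min_km_k$.

### 3.2 Competitive Ratios

A policy has *regret ratio* $\gamma$ if, for every fixed instance,
$$R_n\le(\gamma+o(1))R_n^*+O(1)\qquad(n\to\infty).$$
It has *reward ratio* $\rho$ if $G_n\ge\rho G_n^*$ for all $n$ and $F$.

Define $c=c_K>K$ and $x$ by
$$(c-1)(c-K)e^c=K,\qquad x=c-1.\tag{1}$$
The left side increases on $[K,\infty)$, so the root is unique and lies in $(K,K+1)$. We have $c_1\approx1.478$, $c_2\approx2.189$, $c_3\approx3.068$, and $c_K-K\sim e^{-K}$.

### 3.3 Search Problems with Recall

A search problem has $K$ sources. Each sample from source $k$ is an independent copy of a pair $(C_k,P_k)$. The cost $C_k\in[0,1]$ has positive mean, and the price $P_k\in[0,\infty)$ may be correlated with it. On stopping, the searcher pays all sampled costs plus the least price seen. Define
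$$\mathbb E(r_k-P_k)^+=\mathbb EC_k,\qquad r=\min_kr_k.\tag{2}$$
For unit costs, Weitzman's theorem [7] says that $r$ is the least expected payment of an informed searcher. We use this fact only to interpret Corollary 1.

The *balanced search rule* always samples a source with the least accumulated cost. Let $S_t$ be the total cost and $M_t$ the least price after $t$ samples. The rule stops at the first $t\ge1$ with $S_t\ge xM_t$.

## 4 Proposed Loss-Balancing Approach

### 4.1 Balance-then-Commit Rule (BTC)

Suppose that $u_*$ and $n$ are known. The *load* of a machine is the sum of the losses of its fresh pulls. BTC is the balanced search rule with costs $Y_k$ and prices $nY_k$:

- **Loop:** pull a machine with the least load.
- **Commitment:** once the total loss is at least $xn$ times the smallest loss seen, repeat in all remaining plays.

**Theorem 1.** *For every instance and every $n$ with $R_n^*<nm$,*
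$$R_n(\mathrm{BTC})\le\frac{c_KR_n^*}{1-R_n^*/(nm)}+K+3.$$
*For every fixed instance, $R_n(\mathrm{BTC})\le(c_K+o(1))R_n^*+K+3$.*

The same analysis settles the search problem.

**Corollary 1.** *With unit costs, the balanced search rule pays at most $c_Kr+K+3$ in expectation, and at most $c_1r$ when $K=1$. For $\gamma<c_K$ and any constant $C$, no rule pays at most $\gamma r+C$ on all instances.*

### 4.2 Balance-with-Repeats Rule (BWR)

Suppose that only $u_*$ is known. We treat repeating as an additional machine, whose load is the sum of the losses of all repeats.

- **Initialization:** pull any machine once.
- **Loop:** among the $K+1$ actions, take one with the least load.

**Theorem 2.** *For every instance and every $n$,*
$$R_n(\mathrm{BWR})\le(K+1)R_n^*+2K+1.$$

### 4.3 Optimality of the Two Rules

For $0<D\le1$, let $\mathcal F_D$ be the set of instances in which every machine satisfies
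$$P(X_k=1)=0,\qquad P(X_k\ge1-\varepsilon)\ge D\varepsilon\quad(0\le\varepsilon\le1).$$
The second requirement is the linear tail condition used in [1]. All these instances have $u_*=1$.

**Theorem 3.** *For every $K\ge1$, every $D\in(0,1]$, and every policy $\pi$, there is an instance $F\in\mathcal F_D$ with $R_n^*(F)\to\infty$ and*
$$\limsup_{n\to\infty}\frac{R_n(\pi,F)}{R_n^*(F)}\ge c_K.$$
*If $\pi$ is anytime, $c_K$ can be replaced by $K+1$.*

### 4.4 Rules for an Unknown Supremum

Both rules above use $u_*$, and this cannot be avoided.

**Proposition 1.** *A policy that is not given $u_*$ has no finite regret ratio.*

A fixed fraction of the optimal reward can still be earned. In the following two rules, each fresh pull uses an independent, uniformly random machine.

- **Half rule:** make $\lfloor n/2\rfloor+1$ fresh pulls and then repeat.
- **Alternating rule:** make a fresh pull in odd plays and repeat in even plays.

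**Theorem 4.** *The half rule has reward ratio $1/(2K)$, and the alternating rule has reward ratio $1/(4K)$. Conversely, let $\pi$ be a policy that is not given $u_*$, and let $\rho_n$ be the infimum of $G_n(\pi,F)/G_n^*(F)$ over instances with $G_n^*>0$. Then*
$$\rho_n\le\frac1{2K}+\frac2{n+1}.$$
*If $\pi$ is anytime, then $\liminf_n\rho_n\le1/(4K)$.*

Table 1 collects the results.

**Table 1: Optimal competitive ratios**

| | Known horizon | Anytime |
|---|---|---|
| Regret ratio, $u_*$ known | $c_K$ | $K+1$ |
| Regret ratio, $u_*$ unknown | $\infty$ | $\infty$ |
| Reward ratio, $u_*$ unknown | $1/(2K)$ | $1/(4K)$ |

## 5 Demonstrative Case

### 5.1 Problem Description

Two unit-cost search problems show where Eq. 1 comes from. In Scenario 1, every price equals a large number $B$. In Scenario 2, one unknown source instead shows price $0$ with probability $\lambda/B$, where $\lambda\ge1$. Consider a searcher who cycles through the sources until a zero appears or $\xi B$ samples have been taken.

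### 5.2 Discussion

As $B\to\infty$, this searcher's ratio to the optimum tends to $1+\xi$ in Scenario 1. In Scenario 2 it tends to $K+(\lambda-K)e^{-\lambda\xi/K}$, whose maximum over $\lambda$ is $K+(K/\xi)e^{-1-\xi}$. The two values agree exactly when $\xi=x$. Corollary 1 shows that no other distributions are harder than these two-point examples.

In Table 1, a regret factor of $K$ is the cost of not knowing where to search. Not knowing when to stop adds only about $e^{-K}$ if the horizon is known, but exactly $1$ if it is not.

## 6 Conclusion

We have determined the optimal regret and reward ratios of repeatable bandits, for known and unknown horizons. Each finite ratio is attained by a rule that does not estimate any distribution.

The results have three limitations. First, the $o(1)$ term in Theorem 1 depends on the instance, and we do not know whether it can be removed. Second, the hard instances in Theorem 4 may depend on the horizon, unlike those in Theorem 3. Third, rewards are i.i.d., as in the definition of the RBP, so the results do not cover the drifting distributions that arise in the tree search of [1]. Extending loss balancing to such trees is a natural next step.

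## Appendix

### A. Upper Bounds on Regret

**Lemma 1.** *In every search problem of Section 3.3, the balanced search rule pays at most $cr+K+3$ in expectation.*

*Proof.* Let source 1 attain the minimum in Eq. 2, and let $A_t$ be its accumulated cost after $t$ samples in total. A source is sampled only when its accumulated cost is least, so
$$S_t\le KA_t+K-1.$$
The stopping time $\tau$ is finite almost surely, since otherwise $S_t\to\infty$ while $M_t\le M_1$.

Let $\sigma$ be the first time at which source 1 shows a price below $r$, and let $\nu=\min(\sigma,\tau)$. Set $V_t=r$ for $t<\sigma$, and let $V_\sigma$ be that price. Let $W_t$ be the product of $1+C/r$ over the costs $C$ sampled from source 1 by time $t$. We have
$$\mathbb E[C_1+\min(r,P_1)]=r,\qquad(1+C_1/r)\min(r,P_1)\le C_1+\min(r,P_1).$$
Hence, up to time $\nu$, $A_t+V_t$ is a martingale and $W_tV_t$ is a supermartingale. Both are nonnegative and start at $r$. Write $A,V,W$ for the values at time $\nu$. Optional stopping gives $\mathbb EA\le r$ and $\mathbb E\Phi\le cr$, where
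$$\Phi=K(A+V)+(c-K)WV.$$
We compare the payment $Z=S_\tau+M_\tau$ with $\Phi$.

*Case 1: $\sigma<\tau$.* Then $S_{\tau-1}<xM_{\tau-1}\le xV$. So $Z\le cV+1\le\Phi+1$.

*Case 2: $\sigma=\tau$.* Then $Z\le KA+K-1+V\le\Phi+K-1$.

*Case 3: $\tau<\sigma$.* Then $V=r$. Since $\ln(1+C/r)\ge C/(r+1)$ for $C\in[0,1]$, we have $W\ge e^z$ with $z=A/(r+1)$. By Eq. 1,
$$K+(c-K)e^z=K+\frac Kxe^{z-c}\ge K+\frac Kx(1+z-c)=\frac{Kz}x.$$
Thus $\Phi\ge KA+Krz/x$. The stopping condition gives $Z\le(c/x)S_\tau$. Also $c(K-1)/x\le K$, because $x>K-1$. Therefore
$$Z\le KA+\frac{KA}x+K\le\Phi+K+\frac Kx\cdot\frac A{r+1}.$$

The last bound on $Z$ holds in all three cases, so $\mathbb EZ\le cr+K+K/x$. Finally, $K/x<2$ for $K\ge2$, and $1/x<3$ for $K=1$. ∎

**Lemma 2.** *If $p=P(Y_k\le v)>0$, then*
$$R_n^*\le m_k/p+nv.\tag{3}$$
*If $m>0$ and $r$ is defined by Eq. 2 with $(C_k,P_k)=(Y_k,nY_k)$, then*
$$R_n^*\ge\Big(\frac1r+\frac1{nm}\Big)^{-1}.\tag{4}$$
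*Moreover, $R_n^*=o(n)$ for every instance, and $R_n^*\to\infty$ if no $Y_k$ has an atom at $0$.*

*Proof.* For Eq. 3, pull machine $k$ until a loss of at most $v$ appears, then repeat, and apply Wald's identity. For a machine whose support contains $u_*$, every $v>0$ is allowed. So $R_n^*=o(n)$.

For Eq. 4, put $w=r/n$ and $1/\theta=1/w+1/m$. Every machine satisfies $n\mathbb E(w-Y_k)^+\le m_k$. Since $(\theta-Y_k)^+\le(\theta/w)(w-Y_k)^+$,
$$n\mathbb E(\theta-Y_k)^+\le m_k(1-\theta/m)\le m_k-\theta\le\mathbb E(Y_k-\theta)^+.$$
Under any policy, the loss $Y$ of each fresh pull is incurred between $1$ and $n$ times. So the total loss minus $n\theta$ is at least the sum, over fresh pulls, of $(Y-\theta)^+-n(\theta-Y)^+$. Each summand has nonnegative conditional mean. Hence $R_n^*\ge n\theta$, which is Eq. 4.

Finally, $m\le r\max_kP(Y_k<r/n)$. If there is no atom at $0$, this forces $r\to\infty$, and Eq. 4 gives $R_n^*\to\infty$. ∎

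**Proof of Theorem 1.** Let $m>0$, and run the search with pairs $(Y_k,nY_k)$ until it stops, beyond play $n$ if necessary. The total loss of BTC is at most the payment of this search. Both claims follow from Lemmas 1 and 2.

If $m=0$, one load is always $0$. Then $S_t\le K-1$, and the total loss is at most $c(K-1)/x\le K$. ∎

**Proof of Theorem 2.** The $K+1$ loads always differ by at most $1$. If $\ell$ is the least final load, the total loss is therefore at most $(K+1)\ell+K$.

Fix all rewards, and take any legal sequence of $n$ actions, with total loss $Z$. Let $Y_{k,s}$ be the smallest loss it receives, and put $A=\sum_{i<s}Y_{k,i}$. Then
$$Z\ge A+(n-s+1)Y_{k,s}.$$
If BWR pulls machine $k$ fewer than $s$ times, then $\ell\le A\le Z$.

Otherwise BWR reads $Y_{k,s}$ at some play $t\ge s$. Just before that play the least load is $A$, so the repeat load is at most $A+1$. Each later repeat adds at most $Y_{k,s}$. Thus $\ell\le A+1+(n-s)Y_{k,s}\le Z+1$.

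In both cases BWR loses at most $(K+1)Z+2K+1$. Apply this to the actions of an arbitrary policy and take expectations. ∎

### B. Lower Bounds on Regret

The distance between two instances is the largest total variation distance between corresponding machines. Let $\gamma_0=c_K$ for a general policy and $\gamma_0=K+1$ for an anytime policy.

**Lemma 3.** *Let $1<\gamma<\gamma_0$, $F\in\mathcal F_D$, $0<\delta<1$, and $j\ge1$. There are $F'\in\mathcal F_D$ within distance $\delta$ of $F$ and $n'\ge j$ such that $R_{n'}(\pi,F')>\gamma R_{n'}^*(F')$.*

*Proof.* Suppose that the statement fails. We describe machines by the laws of their losses $1-X_k$.

*Step 1: the instances.* Choose $y_0\in(0,1)$ with $P(Y_k\le y_0)\le\delta/2$ for all $k$. For large $n$, set $B=n^{1/3}$ and $y=B/n$. Let $H_k$ be the law of $Y_k$ after every value in $[0,y_0]$ is replaced by $y$. Its mean $h_k$ is at least $h:=y_0/2$.

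Let $U_v$ be the uniform law on $[0,v]$, and define an instance $F^0$ by
$$F^0_k=(1-y)H_k+yU_y.$$
Fix $a>0$. For $i=1,\dots,K$, let $F^i$ agree with $F^0$ except that machine $i$ has law
$$(1-p_i)F^0_i+p_iU_{1/n},\qquad p_i=1-e^{-Kah_i/B}.$$

The law $F^0_k$ gives $[0,\varepsilon]$ mass at least $\varepsilon$ when $\varepsilon<y$, and at least $P(Y_k\le\varepsilon)$ otherwise. The law $U_{1/n}$ also satisfies the tail condition. So for large $n$, all $K+1$ instances lie in $\mathcal F_D$ within distance $\delta$ of $F$.

We use the horizon $\lfloor sn\rfloor$. Here $s=1$ for a general policy, and $s>0$ is any fixed number for an anytime policy. By Eq. 3, with $v=y$ and $v=1/n$ respectively,
$$R^*(F^0)\le(s+o(1))B,\qquad R^*(F^i)\le\Big(\frac1{Ka}+o(1)\Big)B.$$

*Step 2: comparison with one run.* Run $\pi$ on $H=(H_1,\dots,H_K)$, still giving it the value $u_*=1$. Let $\ell_t$ be the loss of play $t$, and let $N_k(t)$ count the fresh pulls of machine $k$ in plays $1,\dots,t$. For $b>0$ define
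$$Q_t=\frac1B\sum_kh_kN_k(t),\qquad J_n(b,s)=\frac1B\,\mathbb E\sum_{t\le sn}\ell_te^{-bQ_t}.$$

Each $F^i$ arises from $H$ by replacing fresh losses independently at random, and the two runs coincide until the first replacement. Condition on the run on $H$. For $F^0$, the probability of no replacement through play $t$ is
$$(1-y)^{\sum_kN_k(t)}\ge e^{-\epsilon_nQ_t},\qquad\epsilon_n=2yB/h\to0.$$
For $F^i$ with $i\ge1$, there is an additional factor $e^{-Kah_iN_i(t)/B}$. By the AM–GM inequality, its average over $i$ is at least $e^{-aQ_t}$. Since losses are nonnegative,
$$R(\pi,F^0)\ge BJ_n(\epsilon_n,s),\qquad\frac1K\sum_{i=1}^KR(\pi,F^i)\ge BJ_n(a+\epsilon_n,s).$$

By assumption, each of these regrets is at most $\gamma$ times its optimum. The function $J_n$ is nonincreasing in $b$ and does not depend on $a$. Taking $a<b$ and then letting $a\uparrow b$ gives
$$\limsup_nJ_n(b,s)\le\gamma\min\Big(s,\frac1{Kb}\Big)\qquad(b>0).\tag{5}$$

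*Step 3: a lower bound on $J_n$.* Put $\varphi_n(b,u)=\mathbb E\exp(-bQ_{\lfloor un\rfloor})$, which is nonincreasing in $u$. The past and the action at play $t$ determine $Q_t$. Given these, the mean of $\ell_t$ is $h_k$ for a fresh pull of machine $k$, and at least $y$ for a repeat. In both cases it is at least
$$y+(1-y/h)B(Q_t-Q_{t-1}).$$
The increments of $Q$ are at most $1/B$, so
$$\sum_{t\le T}(Q_t-Q_{t-1})e^{-bQ_t}\ge e^{-b/B}\,\frac{1-e^{-bQ_T}}b.$$
Using $y/B=1/n$, we obtain
$$J_n(b,s)\ge\frac{1-\varphi_n(b,s)}b+\int_0^s\varphi_n(b,u)\,du-o(1).\tag{6}$$

*Step 4: the policy cannot search much.* The integral in Eq. 6 is at least $s\varphi_n(b,s)$. For $b<1/(\gamma s)$, Eqs. 5 and 6 therefore give
$$\liminf_n\varphi_n(b,s)\ge1-\frac{b(\gamma-1)s}{1-bs}>0.$$
For $a\ge b$, Jensen's inequality gives $\varphi_n(a,s)\ge\varphi_n(b,s)^{a/b}$. Letting $b\downarrow0$ yields
$$\liminf_n\varphi_n(a,s)\ge e^{-a(\gamma-1)s}\qquad(a>0).\tag{7}$$

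*Step 5: general policies.* Take $s=1$ and $a=b=c/x>1$ in Eqs. 5–7. Then
$$\frac\gamma{Ka}\ge\frac1a+\Big(1-\frac1a\Big)e^{-a(\gamma-1)}.\tag{8}$$
Since $\gamma-1<x$, this implies $\gamma\ge K+(K/x)e^{-c}=c$, a contradiction.

*Step 6: anytime policies.* Take $a=b=1$ and $s>1$. We have $\varphi_n(1,s)\le s^{-1}\int_0^s\varphi_n(1,u)\,du$. So Eqs. 5–7 and Fatou's lemma give
$$\frac\gamma K\ge1+\Big(1-\frac1s\Big)\int_0^se^{-(\gamma-1)u}\,du.$$
Letting $s\to\infty$ gives $\gamma/K\ge\gamma/(\gamma-1)$. Hence $\gamma\ge K+1$, a contradiction. ∎

**Proof of Theorem 3.** The set $\mathcal F_D$ is nonempty and closed in total variation, so it is a complete metric space. By coupling, $R_n(\pi,\cdot)$ is $n^2$-Lipschitz on it for every policy, and hence so is $R_n^*$. Therefore
$$\mathcal O_j=\{F\in\mathcal F_D:\ R_n(\pi,F)>(\gamma_0-1/j)R_n^*(F)\text{ for some }n\ge j\}$$
is open. It is dense by Lemma 3. By Baire's theorem, some $F$ lies in every $\mathcal O_j$. This instance has the required limit superior, and $R_n^*(F)\to\infty$ by Lemma 2. ∎

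**Proof of Corollary 1.** The first bound is Lemma 1. For $K=1$, use $W_t=e^{t/r}$ in its proof. Then $W_tV_t$ is still a supermartingale, because $e^{1/r}(r-1)\le r$. Now $Z\le\Phi$ in all three cases: use $A\ge1$ in Case 1 and $z=A/r$ in Case 3.

For the lower bound, let $N$ be the number of samples that the rule takes when all prices equal $B$. Here $r=B+1$, so the guarantee implies $\mathbb EN\le(\gamma-1)B+O(1)$.

Put $a=c/x$ and $q=e^{-a/B}$. Let one uniformly chosen source show price $0$ with probability $1-q^K$. Then $r\le(1+o(1))B/(Ka)$ as $B\to\infty$. By the coupling and AM–GM argument of Step 2, the mean payment is at least
$$\mathbb E\Big[\sum_{t=0}^{N-1}q^t+Bq^N\Big]\ge B\Big[\frac1a+\Big(1-\frac1a\Big)q^{\mathbb EN}\Big].$$
Letting $B\to\infty$ gives Eq. 8, which fails for $\gamma<c$. ∎

### C. Unknown Supremum

**Proof of Proposition 1.** Let every machine give $0$ or $1/2$ with equal probability. By Eq. 3, $R_n^*=O(1)$. Each fresh pull has mean loss $1/4$. So under a finite regret ratio, the number $N$ of fresh pulls satisfies $\mathbb EN\le C$ for some $C$ independent of $n$.

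Now replace each fresh reward by $1$ with probability $1/2$. Again $R_n^*=O(1)$. With probability $\mathbb E2^{-N}\ge2^{-C}$, the policy never sees reward $1$ and loses at least $n/2$. ∎

For a sequence of actions, let $N_t$ be the number of fresh pulls in the first $t$ plays. Let $\Gamma_n$ count the pairs, within the first $n$ plays, that consist of a fresh pull and a later repeat. Then
$$\Gamma_n=\sum_{t\le n}N_t-\frac{N_n(N_n+1)}2\le\frac{n^2}4.\tag{9}$$

**Lemma 4.** *Let a policy that is not given $u_*$ be run for $T$ plays. Suppose that $G_n\ge\rho G_n^*$ for all instances and all $n$ in a set $\mathcal N\subseteq\{1,\dots,T\}$. Then some random sequence of $T$ actions satisfies*
$$\rho K\frac{n(n+1)}2\le Kn+\mathbb E\Gamma_n\qquad(n\in\mathcal N).$$

*Proof.* Let $L\to\infty$ through the integers, with $T$ fixed, and put $L'=L2^L$. Give level $z\in\{1,\dots,L'\}$ the reward $4^{L(z-L')}$. We use two families of instances.

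- In $I_b$, for $L\le b\le L'$, every machine is uniform on levels $1,\dots,b$.
- In $I_{a,k}$, for $L\le a\le2^L$, machine $k$ is uniform on levels $1,\dots,a$, and the others are uniform on levels $1,\dots,a-1$.

In $I_{a,k}$, let $Z_n$ count the plays among the first $n$ that receive level $a$. Measure rewards in units of the reward of that level. The policy earns at most $\mathbb E_{a,k}Z_n+n4^{-L}$. Pulling machine $k$ until level $a$ appears and then repeating earns at least
$$\sum_{t\le n}\big(1-(1-1/a)^t\big)=(1-o(1))\frac{n(n+1)}{2a},$$
uniformly in $a$. With $\Lambda=\sum_{a=L}^{2^L}1/a$, it follows that
$$\sum_{a,k}\mathbb E_{a,k}Z_n\ge(\rho-o(1))K\Lambda\frac{n(n+1)}2.\tag{10}$$

Fresh pulls contribute at most $Kn\Lambda$ to the left side. For repeats, consider a history $\omega$ of at most $n$ plays that ends with a repeat. Suppose that it contains $N$ fresh pulls and that its highest level is $a\in[L,2^L]$. Let $w(\omega)$ be the product of the policy's action probabilities along $\omega$.

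The final repeat is counted in Eq. 10 only for this $a$ and for at most one $k$, the machine that showed level $a$. It contributes at most $w(\omega)(a-1)^{-N}$. On the other hand, writing $P_b$ for probability under $I_b$,
$$\sum_b\frac{P_b(\omega)}b=w(\omega)\sum_{b=a}^{L'}b^{-N-1}\ge\Big(1-\frac1L\Big)\frac{w(\omega)a^{-N}}N.$$
So the contribution is at most $(1+o(1))N\sum_bP_b(\omega)/b$, uniformly in $\omega$. Summing over $\omega$, repeats contribute at most $(1+o(1))\sum_b\mathbb E_b\Gamma_n/b$.

We have $\sum_{b=L}^{L'}1/b=(1+o(1))\Lambda$. Choose $b$ with probability proportional to $1/b$, and record the actions of the policy on $I_b$. This random sequence satisfies the claim up to $o(1)$. There are finitely many action sequences, so a subsequential limit of its law satisfies the claim exactly. ∎

**Proof of Theorem 4.** The total reward is the integral over $v\in[0,1]$ of the number of plays with reward above $v$. It suffices to compare the means of these counts.

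Fix $v$, and put $p=\max_kP(X_k>v)$ and $\psi(t)=1-(1-p)^t$. Any policy has mean count at most $\sum_{t\le n}\psi(t)$. Among $i$ uniformly allocated fresh pulls, some reward exceeds $v$ with probability at least $1-(1-p/K)^i\ge\psi(i)/K$, by concavity in $p$.

For the half rule, take $i=\lfloor n/2\rfloor+1$. Its mean count is at least
$$(n-i+1)\frac{\psi(i)}K\ge\frac{n\psi(i)}{2K}.$$
Since $\psi$ is concave and nondecreasing, $\sum_{t\le n}\psi(t)\le n\psi((n+1)/2)\le n\psi(i)$.

For the alternating rule, the mean count is at least
$$\frac1K\Big(\lceil n/2\rceil p+\sum_{i\le n/2}\psi(i)\Big).$$
This is at least $\sum_{t\le n}\psi(t)/(4K)$, because $\psi(1)=p$, $\psi(2i)\le2\psi(i)$, and $\psi(2i+1)\le2\psi(i)+p$.

The bound on $\rho_n$ follows from Eq. 9 and Lemma 4 with $T=n$ and $\mathcal N=\{n\}$.

Finally, let an anytime policy have $\rho_n\ge\rho>0$ for all $n\ge n_0$. Apply Lemma 4 with $\mathcal N=\{n_0,\dots,T\}$, and put $\mu_t=\mathbb EN_t\in[0,t]$. By Eq. 9 and Jensen's inequality,
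$$\frac{\rho Kn^2}2\le Kn+\sum_{t\le n}\mu_t-\frac{\mu_n^2}2\qquad(n_0\le n\le T).$$
A diagonal argument as $T\to\infty$ gives one infinite sequence $\mu_t\in[0,t]$ that satisfies this for all $n\ge n_0$. Let $\alpha=\limsup_n\mu_n/n$, so that $\sum_{t\le n}\mu_t\le(\alpha+o(1))n^2/2$. Along a subsequence with $\mu_n/n\to\alpha$, we obtain $\rho K\le\alpha-\alpha^2\le1/4$. ∎

## References

[1] P. Xu, X. Deng, and A. Salado. A UCB-based tree search approach to joint verification-correction strategy for large scale systems. arXiv:2204.00925, 2022.

[2] B. Christian, E. M. Russek, and T. L. Griffiths. Resolving Feynman's restaurant problem reveals optimal solutions and human strategies. *PNAS*, 2026.

[3] Y. David and N. Shimkin. Infinitely many-armed bandits with unknown value distribution. *ECML PKDD*, 2014.

[4] Y. David and N. Shimkin. Refined algorithms for infinitely many-armed bandits with deterministic rewards. *ECML PKDD*, 2015.

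[5] V. A. Cicirello and S. F. Smith. The max K-armed bandit: A new model of exploration applied to search heuristic selection. *AAAI*, 2005.

[6] R. Nishihara, D. Lopez-Paz, and L. Bottou. No regret bound for extreme bandits. *AISTATS*, 2016.

[7] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47, 1979.

[8] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. *FOCS*, 2020. arXiv:1911.01632.

[9] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11, 1994.

[10] J. Correa, E. Gergatsouli, and B. Ziliotto. The role of commitment in optimal stopping. arXiv:2509.24132, 2025.

[11] J. Hartline, A. Johnsen, and A. Shah. Subgame optimal and prior-independent online algorithms. arXiv:2403.10451, 2024.

[12] K. H. Schlag and A. Zapechelnyuk. Robust sequential search. *Theoretical Economics*, 16, 2021.

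[13] Y. Azar, A. Z. Broder, and M. S. Manasse. On-line choice of on-line algorithms. *SODA*, 1993.

[14] J. Correa, P. Dütting, F. Fischer, and K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. *EC*, 2019.

[15] S. M. Samuels. Minimax stopping rules when the underlying distribution is uniform. *Journal of the American Statistical Association*, 76, 1981.
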